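# EXACT BAND-CENTER CONDUCTIVITY AND LOCALIZATION LENGTHS FOR SPIN-FLIP SCATTERING IN THE LOWEST LANDAU LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spin-degenerate lowest Landau level with purely spin-flip disorder. For stationary random-phase disorder of finite variance, we prove that the Kubo conductivity at the band center is $2e^2/\pi h$ times the fraction of states with nonzero energy. This fraction is $1$ for Gaussian white noise, and $\min(1,f)$ for $f$ Poisson impurities per flux quantum. For white noise on a cylinder of any circumference $L$, the inverse localization lengths at zero energy are exactly $(2p-1)\pi/2L$, $p=1,2,\dots$. For white noise on a sphere with $n$ orbitals, the mean logarithm of a $k\times k$ determinant of Green's functions obeys a conformally invariant law to leading order, when $\ln^2n\ll k\ll n$ and $n$ runs through a set of density one.

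## 1. Introduction

Two-dimensional random Hamiltonians with chiral symmetry can be critical at the center of the band. A basic example is the model of Hikami, Shirai and Wegner [1]. It consists of two degenerate spin states in the lowest Landau level, with impurities that always flip the spin. In the white noise case the disorder strength only sets the unit of energy, so there is no small parameter.

Hikami and Zee [2] compared this model with a lattice of complex random matrices, and found the same $(\ln E)^2$ term in the large $N$ expansions of the two densities of states. They argued that the true density of states is finite and nonzero at $E=0$, and inferred the conductivity $e^2/\pi h$. This value comes from a cancellation of diagrams [1,3]. It also occurs for Dirac fermions in a random gauge field [4,5]. The premise is doubtful, however, since field theory predicts a divergent density of states [6,7], and simulations are limited by finite size [8].

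On the rigorous side, localization is known to fail somewhere near each Landau level of a random Landau Hamiltonian [9], but that argument gives no critical amplitudes. Equally spaced Lyapunov exponents appear in Fokker–Planck models of chiral wires [10], and Lyapunov spectra have been computed numerically for random flux lattices [11].

In this paper we determine three properties of the band center, without any expansion.

* **Conductivity (Theorem 1).** For stationary random-phase disorder of finite variance, the conductivity at broadening $\eta$ is an explicit integral of the density of states. If that density has no atom at zero, the limit $\eta\to0$ is $e^2/\pi h$ per spin component. This proves the predicted value for white noise, and for Poisson impurities with $f\ge1$. For $1<f<3/2$ we show that the density of states is nevertheless unbounded.
* **Localization lengths (Theorem 2).** For white noise on a cylinder, all inverse localization lengths at $E=0$ are given by $(2p-1)\pi/2L$. In particular $\xi_L/L=2/\pi$ for every circumference $L$, with no finite-size correction.
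* **Conformal invariance (Theorem 3 and its corollary).** For white noise on a sphere with $n$ orbitals, the largest typical amplitude for $k$ particles to propagate between two regions depends, to leading order, only on their conformal modulus. Here $\ln^2n\ll k\ll n$, and $n$ avoids a set of density zero.

We know of no earlier derivation of the last two results. We do not determine the singularity of the white-noise density of states.

The main observation concerns an imaginary vector potential, in the sense of Hatano and Nelson [12]. In the lowest Landau level it can be traded for a translation, an explicit scalar, and a change in the phases of the impurities. The last change leaves the law of the disorder fixed. This resembles the statistical tilt symmetry of random elastic media [13].

In section two we define the model and derive this symmetry. Section three treats the conductivity, section four the cylinder, and section five the sphere.

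## 2. Landau level formulation of two-state scattering

We set the magnetic length equal to one and identify the lowest Landau level with $L^2(\mathbb R,ds)$. The guiding center coordinate $X$ is multiplication by $s$. The coherent state at $r=(x,y)$ is
$$\kappa_r(s)=\pi^{-1/4}e^{iys-(s-x)^2/2},\qquad \int|\kappa_r\rangle\langle\kappa_r|\,\frac{d^2r}{2\pi}=1 .\tag{2.1}$$
The Hamiltonian is
$$H=\begin{pmatrix}0&T^*\\T&0\end{pmatrix},\qquad T=T[V]=\int|\kappa_r\rangle\langle\kappa_r|\,V(d^2r).\tag{2.2}$$

We call $V$ a *random-phase disorder* if it is a random linear functional on $L^2(\mathbb R^2)$ with the following properties:

1. $\mathbb E|V(g)|^2=w\|g\|_2^2$ for some $0<w<\infty$.
2. Its law is translation invariant.
3. $uV$ has the same law as $V$ for every deterministic measurable $u$ with $|u|=1$.

Complex Gaussian white noise is the example of [1]. Another is the *Poisson model* $V=\sum_jv_j\delta_{r_j}$. Its points have intensity $f/2\pi$, and its couplings are independent and identically distributed, nonzero, invariant under phase rotation, and of finite variance.

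A random operator is *covariant* if translating the disorder conjugates it by the corresponding magnetic translation. Bounded covariant operators form a von Neumann algebra with the tracial state
$$\tau(A)=\mathbb E\langle\kappa_0,A\kappa_0\rangle,$$
the trace per flux quantum [14]. Elements of $L^2(\tau)$ are closed, densely defined operators, which may be added and multiplied freely [15].

We define $T$ and $J=[X,T]$ in $L^2(\tau)$ by approximation. Take a uniformly shifted lattice of dyadic mesh $\epsilon$, with cells $Q_p$ centered at its sites $p$, and put
$$V_\epsilon=\sum_pv_p\delta_p,\qquad v_p=V(Q_p)\,\mathbf 1\{|V(Q_p)|\le K_\epsilon\}.\tag{2.3}$$
Then $V_\epsilon$ has properties 2 and 3. The operator $T[V_\epsilon]$ is bounded by Schur's test, since $|\langle\kappa_p,\kappa_q\rangle|=e^{-|p-q|^2/4}$.

To see convergence, note that $\tau(A^*A)=\int\mathbb E|\langle\kappa_r,A\kappa_0\rangle|^2d^2r/2\pi$. For $A=T$ or $J$, the matrix element here is $V$ applied to a function of $r'$ which is a Schwartz function of $(r,r')$. The discretization error therefore tends to zero by property 1. The parts removed by truncation are mutually orthogonal by property 3, and have variance $o(\epsilon^2)$ if $K_\epsilon$ grows fast enough. Hence $T[V_\epsilon]$ and $[X,T[V_\epsilon]]$ converge in $L^2(\tau)$. The limits are $T$ and $J$, and $H$ is self-adjoint.

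We now derive the symmetry. Let $(S_c\psi)(s)=\psi(s-c)$. For real $a$, completing the square gives
$$e^{\pm aX}\kappa_{(x,y)}=e^{\pm ax+a^2/2}\kappa_{(x\pm a,y)},\qquad \kappa_{(x+a,y)}=e^{2iay}S_{2a}\kappa_{(x-a,y)} .$$
For disorder of the form (2.3) it follows that
$$e^{aX}\,T[V]\,e^{-aX}=e^{a^2}\,S_{2a}\,T[V^a],\tag{2.4}$$
where $V^a$ is the translate of $e^{2iay}V$ by $(-a,0)$. The operator $S_{2a}$ is unitary, and $V^a$ has the same law as $V$.

## 3. Conductivity and density of states

The density of states is the even probability measure $\nu$ given by $\int g\,d\nu=\frac12(\tau\otimes\mathrm{tr})\,g(H)$. The Kubo–Greenwood conductivity at $E=0$ with broadening $\eta$, summed over both spins, is
$$\sigma(\eta)=\frac{2e^2}{h}\,\frac1{2\pi}\,(\tau\otimes\mathrm{tr})\Big[\Big(i[H,X]\,\frac{\eta}{H^2+\eta^2}\Big)^2\Big].$$
With $R=(T^*T+\eta^2)^{-1}$ and $\tilde R=(TT^*+\eta^2)^{-1}$, this reads
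$$\sigma(\eta)=\frac{2e^2}{\pi h}\,\eta^2\,\tau(J^*\tilde RJR).\tag{3.1}$$

**Theorem 1.**

(a) *For every random-phase disorder and every $\eta>0$,*
$$\sigma(\eta)=\frac{2e^2}{\pi h}\int\frac{E^2}{E^2+\eta^2}\,\nu(dE).\tag{3.2}$$
*Hence $\sigma(0+)=\dfrac{2e^2}{\pi h}\,\big(1-\nu(\{0\})\big)$.*

(b) *For white noise, $\nu(\{0\})=0$. For the Poisson model, $\nu(\{0\})=\max(0,1-f)$.*

(c) *For the Poisson model with $f>1$, we have $\nu([-E,E])\ge E^{2(f-1)+o(1)}$ as $E\downarrow0$. In particular $\nu([-E,E])/E\to\infty$ when $1<f<3/2$.*

Parts (b) and (c) are counterparts of the atom and the power law found for repulsive scalar impurities by Brézin, Gross and Itzykson [16].

*Proof of (a).* Under the approximation (2.3), $J$ converges in $L^2(\tau)$. The resolvents of $H$ at $\pm i\eta$ are uniformly bounded, and converge in $L^2(\tau)$ by the resolvent identity. Both sides of (3.2) therefore converge, and we may assume that $V$ has the form (2.3).

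Then $T_\zeta=e^{\zeta X}Te^{-\zeta X}$ is an entire family of bounded covariant operators. Put
$$F(\zeta)=\tau\ln(T_\zeta^*T_\zeta+\eta^2).$$
For real $b$, the operator $e^{ibX}$ is a magnetic translation, so $F(a+ib)=F(a)$. By (2.4),
$$F(a)=\int\ln\big(e^{2a^2}E^2+\eta^2\big)\,\nu(dE).$$
Thus $\bar\partial\partial F(0)=\frac14F''(0)$ is the integral in (3.2).

We can also differentiate directly, using the fact that $T_\zeta^*$ is antiholomorphic. The first derivative is $\partial F=\tau(RT^*J)$, with all operators taken at $\zeta$. The second is
$$\bar\partial\partial F(0)=\tau\big(RJ^*(1-TRT^*)J\big)=\eta^2\,\tau(RJ^*\tilde RJ).$$
Comparison with (3.1) proves (3.2). ∎

As a check, (3.2) reduces at large $\eta$ to $\tau(J^*J)=\tau(T^*T)$. This holds because $[X,|\kappa_r\rangle\langle\kappa_r|]$ has Hilbert–Schmidt norm one.

*Proof of (b).* Let $\Pi$ and $\tilde\Pi$ project on the kernels of $T$ and $T^*$. Both have trace $\nu(\{0\})$. If this number is positive, ergodicity makes both projections nonzero almost surely. For $\psi\neq0$, the overlap $\langle\kappa_r,\psi\rangle$ is a nonzero entire function times a nonvanishing factor, so it is nonzero for almost every $r$. By stationarity,
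$$\nu(\{0\})>0\quad\Longrightarrow\quad\Pi\kappa_0\ne0\ \text{ and }\ \tilde\Pi\kappa_0\neq0\ \text{ almost surely.}\tag{3.3}$$

Consider white noise first. Let $T'$ be an independent copy of $T$, and let $\Pi_t$ project on the kernel of $T+tT'$ for $t>0$. This operator has the law of $(1+t^2)^{1/2}T$, so $\tau(\Pi_t)=\tau(\Pi)$. From $T\Pi_t=-tT'\Pi_t$ we obtain, for every $\epsilon>0$,
$$\tfrac12\|\Pi_t-\Pi\|_2^2=\tau\big((1-\Pi)\Pi_t\big)\le\tau\big(\mathbf 1_{(0,\epsilon]}(|T|)\big)+\epsilon^{-2}t^2\|T'\|_2^2 .$$
Thus $\Pi_t\to\Pi$ in $L^2(\tau)$ as $t\to0$. Since $\tilde\Pi T=0$, we have $\tilde\Pi T'\Pi_t=0$, and hence $\tilde\Pi T'\Pi=0$. By independence,
$$0=\|\tilde\Pi T'\Pi\|_2^2=w\,\mathbb E\int\|\tilde\Pi\kappa_r\|^2\,|\langle\kappa_r,\Pi\kappa_0\rangle|^2\,d^2r .$$
By (3.3), this forces $\nu(\{0\})=0$.

For the Poisson model, Mecke's formula [17], covariance and (2.1) give
$$\tau(AT)=f\,\mathbb E\big[v\,\langle\kappa_0,A(V+v\delta_0)\kappa_0\rangle\big]$$
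for bounded covariant $A$. Here $v$ is an independent coupling. We take $A=T^*\tilde R$.

Before the extra impurity is added, the matrix of $\begin{pmatrix}\eta&-T^*\\T&\eta\end{pmatrix}^{-1}$ in the orbital $\kappa_0$ is
$$\mathcal M=\begin{pmatrix}\alpha&g\\-\bar g&\beta\end{pmatrix},\qquad \alpha=\eta\langle\kappa_0,R\kappa_0\rangle,\quad\beta=\eta\langle\kappa_0,\tilde R\kappa_0\rangle,\quad g=\langle\kappa_0,A\kappa_0\rangle .$$
The impurity adds $\begin{pmatrix}0&-\bar v\\v&0\end{pmatrix}$ to $\mathcal M^{-1}$. With $\rho=|v|^2(\alpha\beta+|g|^2)$, it therefore changes $vg$ into $(vg+\rho)/(1+\rho+2\,\mathrm{Re}\,vg)$. Taking the real part and averaging over the phase of $v$, we find
$$\int\frac{E^2\,\nu(dE)}{E^2+\eta^2}=f\,\mathbb E\,P_\eta,\qquad P_\eta=\frac12+\frac{\rho-1}{2\sqrt{(1+\rho)^2-4|vg|^2}} .\tag{3.4}$$

Since $|vg|^2<\rho$, we have $0\le P_\eta\le1$, and so $1-\nu(\{0\})\le f$. If $\nu(\{0\})>0$, then (3.3) gives $\alpha\beta\to\infty$ as $\eta\to0$. In that case $P_\eta\to1$ and $1-\nu(\{0\})=f$. These two statements prove (b). ∎

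*Proof of (c).* We represent a state $\psi$ by an entire function $u$, with $|\langle\kappa_r,\psi\rangle|^2=|u(z)|^2e^{-|z|^2}$ and $|z|^2=|r|^2/2$. In this coordinate the impurities have intensity $f/\pi$.

Consider the event that the disc $|z|^2<N$ contains exactly $N$ impurities $z_j$, and that $\sum_j\ln(N/|z_j|^2)\le N/f$. Given the count, the summands are independent standard exponential variables. By Stirling's formula and Cramér's theorem, the event has probability
$$\exp\Big[-N(f-1-\ln f)-N\big(\tfrac1f-1+\ln f\big)+o(N)\Big]=e^{-N(f-1)^2/f+o(N)} .\tag{3.5}$$

Take $u(z)=\prod_j(z-z_j)$, so that $\|\psi\|^2\ge|u(0)|^2\ge N^Ne^{-N/f}$. The angles of the $z_j$ are still independent and uniform. Therefore $\mathbb E|u(z)/z^N|^\theta\le e^{C\theta^2N}$ for $|z|^2=N$ and $0<\theta<1$. Fix a small $\epsilon>0$. Apply Markov's inequality at $O(N)$ equally spaced points of this circle, then Bernstein's inequality and the maximum principle. With conditional probability tending to one,
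$$|u(z)|\le e^{\epsilon N}|z|^N\qquad\text{for all }|z|^2\ge N.$$

Only the impurities outside the disc contribute to $T\psi$. Averaging over them and their phases gives $\mathbb E\|T\psi\|^2\le Ce^{2\epsilon N}N!$. Put $E_N^2=e^{-N(1-1/f-3\epsilon)}$. With probability at least (3.5), after adjusting the $o(N)$ term, some nonzero polynomial state of degree at most $N$ thus satisfies $\|T\psi\|\le\frac12E_N\|\psi\|$. On this event, the trace of $\mathbf 1_{[0,E_N]}(|T|)$ over such polynomials is at least $3/4$.

The mean of this projection commutes with all magnetic translations, so it is the scalar $\nu([-E_N,E_N])$. Consequently
$$(N+1)\,\nu([-E_N,E_N])\ge e^{-N(f-1)^2/f+o(N)} .$$
Letting $N\to\infty$ and then $\epsilon\to0$ proves (c). ∎

When $\nu(\{0\})=0$, Theorem 1 excludes localization at the band center. Let $\Sigma(dE,dE')$ be the velocity correlation measure, so that $\sigma(\eta)$ is a constant times
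$$\int\frac{\eta^2}{(E^2+\eta^2)(E'^2+\eta^2)}\,d\Sigma .$$
The integrand is at most $(E-E')^{-2}$, and tends to zero $\Sigma$-almost everywhere. The squared localization length of [14] for an interval $I$ is $\int_{I\times\mathbb R}(E-E')^{-2}d\Sigma$. If it were finite for some open $I\ni0$, dominated convergence would give $\sigma(0+)=0$.

## 4. Determinant analysis on a cylinder

We now take white noise on a cylinder of circumference $L$, and put $b=2\pi/L$. The orbitals are proportional to $e^{-ibjy-(x-bj)^2/2}$ with $j\in\mathbb Z$. The matrix element $T_{jk}$ is proportional to
$$e^{-b^2(j-k)^2/4}\int e^{ib(j-k)y}\,e^{-(x-b(j+k)/2)^2}\,V(d^2r).$$
After fixing the unit of energy, we have
$$T_{jk}=e^{-\lambda(j-k)^2}g_{jk},\qquad \mathbb E\,g_{jk}\bar g_{j'k'}=\delta_{j-k,\,j'-k'}\,e^{-2\lambda(j-j')^2},\qquad\lambda=\frac{b^2}4 .\tag{4.1}$$
The circular Gaussian field $g$ is stationary under shifts of $j$ and $k$ *separately*. This is the form that (2.4) takes on the cylinder.

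Let $T_n=(T_{jk})_{1\le j,k\le n}$. It describes a sample of length $\ell=bn$. The hopping has unbounded range, so we define the localization lengths through the Green's function between the two ends, as in [18]. For fixed $q$, set
$$B_n=\big((T_n^{-1})_{j,\,n+1-k}\big)_{1\le j,k\le q},$$
and let $s_1\ge\dots\ge s_q$ be its singular values. The other spin block of $H^{-1}$ has the same law.

**Theorem 2.** *For white noise, every $L>0$ and all $1\le p\le q$, almost surely*
$$\lim_{n\to\infty}\frac1\ell\ln s_p(B_n)=-\frac{(2p-1)\pi}{2L}.\tag{4.2}$$

Constants in this section may depend on $L$ and $q$. Write $D_n=\det T_n$.

**Lemma 1.**

(i) *Every square submatrix $A$ of $T$ is almost surely invertible. With the original row and column labels, $\mathbb E|(A^{-1})_{jk}|\le Ce^{\lambda(j-k)^2}$.*

(ii) $\mathbb E|D_n/D_{n-1}|^{\pm1/2}\le C$.

(iii) *Almost surely, $\ln|D_n|-\mathbb E\ln|D_n|=o(n)$.*

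*Proof.* By Poisson summation, the symbol $\sum_je^{-2\lambda j^2+ij\theta}$ is continuous and strictly positive. The covariance operator of $g$ therefore lies between two positive constants $c_0$ and $C_0$. In particular, $g$ has the law of $g^0+c_0^{1/2}\xi$, where the $\xi_{jk}$ are independent standard complex Gaussians, independent of $g^0$. This gives invertibility.

Unless its cofactor vanishes, $(A^{-1})_{jk}=1/(T_{kj}+z)$, where $z$ depends only on the other entries. Since $\sup_z\mathbb E|\xi_{kj}+z|^{-1}<\infty$, part (i) follows.

The negative moment in (ii) is the case $j=k=n$ of (i). For the positive moment, use
$$D_n/D_{n-1}=T_{nn}-\sum_{j,k<n}T_{nj}(T_{n-1}^{-1})_{jk}T_{kn}.$$
By (i) and the Cauchy–Schwarz inequality, the $(j,k)$ term has moment of order $1/2$ at most $Ce^{-\lambda(n-j)(n-k)}$. These bounds have a sum which is bounded uniformly in $n$.

For (iii) we first bound the variance, using the standard spectral gap argument for a Gaussian Gibbs sampler [19]. Consider the real Gaussian Hilbert space generated by the entries of $T_n$. Let $P_j$ project onto the span of all rows except the $j$th. For a linear form $h$ in the $g$'s, $\|(1-P_j)h\|^2$ is at least $c_0$ times the squared norm of its coefficients in row $j$. Hence
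$$\sum_j(1-P_j)\ge c_0/C_0 .$$
On the $m$th Wiener chaos, conditioning on the other rows acts as $P_j^{\otimes m}\le P_j\otimes1\otimes\dots\otimes1$. For every square integrable $F$, it follows that
$$\mathrm{Var}\,F\le\frac{C_0}{c_0}\sum_{j=1}^n\mathbb E\,\mathrm{Var}(F\mid\text{rows other than }j).$$

Given the other rows, $D_n$ is a nondegenerate circular Gaussian plus a constant. The variance of $\ln|\xi+z|$ is bounded uniformly in $z$. Thus $\mathrm{Var}\ln|D_n|\le Cn$.

Chebyshev's inequality and the Borel–Cantelli lemma now give (iii) along the perfect squares. By (ii), the increments of $\ln|D_n|$ have bounded mean and are almost surely $O(\ln n)$. This fills the gaps between the squares. ∎

*Proof of Theorem 2.* Let $M_p$ be the leading $p\times p$ minor of $B_n$, with $M_0=1$. Jacobi's formula for the minors of an inverse gives
$$|M_p|=\frac{|\det A_p|}{|D_n|},\qquad A_p=(T_{jk})_{1\le j\le n-p,\ p<k\le n}.$$
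By (4.1),
$$T_{j,k+p}=e^{-\lambda p^2}\,e^{2\lambda pj}\,\big[e^{-\lambda(j-k)^2}g_{j,k+p}\big]\,e^{-2\lambda pk}.$$
The factors depending on $j$ alone and on $k$ alone cancel in the determinant. Therefore
$$\det A_p=e^{-\lambda p^2(n-p)}\,D^{(p)}_{n-p},\tag{4.3}$$
where the sequence $D^{(p)}$ is built from the shifted field and has the same law as $D$. Lemma 1(ii) gives $\mathbb E\ln|D_n|-\mathbb E\ln|D_{n-p}|=O(1)$. Applying (iii) to both sequences, we get
$$\ln|M_p|=-\lambda p^2n+o(n)\quad\text{almost surely.}\tag{4.4}$$

It remains to pass from minors to singular values. Gaussian elimination gives
$$B_n=\mathcal L\;\mathrm{diag}(M_p/M_{p-1})\;\mathcal U,$$
with $\mathcal L$ lower and $\mathcal U$ upper unitriangular. Their entries are ratios of minors of $B_n$. For $p<i\le q$, Jacobi's formula and Cramer's rule give
$$\mathcal L_{ip}=\pm\sum_j(A_p^{-1})_{ij}T_{jp},\qquad \mathcal U_{pi}=\pm\sum_jT_{n+1-p,\,n+1-j}\,(A_p^{-1})_{n+1-j,\,n+1-i},$$
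where $1\le j\le n-p$. By Lemma 1(i), the $j$th term of either sum has moment of order $1/2$ at most $Ce^{-\lambda(i-p)(2j-i-p)/2}$. This is summable in $j$.

By the Borel–Cantelli lemma, $\mathcal L$ and $\mathcal U$ grow at most polynomially in $n$, almost surely. So do their inverses, since they are unitriangular of fixed size. Up to polynomial factors, the singular values of $B_n$ are thus the numbers
$$|M_p/M_{p-1}|=e^{-\lambda(2p-1)n+o(n)}.$$
Since $\lambda n/\ell=b/4=\pi/2L$, this is (4.2). ∎

## 5. Coulomb gas on a sphere

The exponents (4.2) depend only on the shape of the sample, through $\ell/L$. We now show that the corresponding law holds for regions of general shape.

Let $m$ be the normalized area measure on the sphere. In stereographic coordinates, put
$$d(x,y)=\frac{|x-y|}{\sqrt{(1+|x|^2)(1+|y|^2)}}\le1 .$$
This is half the chordal distance. A cap of radius $r$ has measure $r^2$, and $\int\ln d(\cdot,x)\,dm=-\frac12$.

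The lowest Landau level with $n$ orbitals has the orthonormal basis
$$e_j(z)=\Big[n\binom{n-1}{j}\Big]^{1/2}\frac{z^j}{(1+|z|^2)^{(n-1)/2}},\qquad0\le j<n .$$
Let $V$ be complex white noise with respect to $m$, and let $T_{jk}=V(\bar e_je_k)$. The Green's function at zero energy is
$$G(x,y)=\sum_{j,k}e_j(x)\,(T^{-1})_{jk}\,\bar e_k(y).$$

For a finite set $S$, write $\Delta(S)$ for the product of $d$ over its pairs, and put $\phi_S=\sum_{s\in S}\ln d(\cdot,s)$. For disjoint sets $\mathbf x,\mathbf y$ of $k$ points each, define
$$\mathcal G_n(\mathbf x,\mathbf y)=\mathbb E\ln\big|\det[G(x_i,y_j)]\big|,\qquad K(\mathbf x,\mathbf y)=\frac{\Delta(\mathbf x)\Delta(\mathbf y)}{\prod_{i,j}d(x_i,y_j)} .$$

**Theorem 3.** *For white noise, all $1\le k\le n$ and all configurations of $2k$ distinct points,*
$$\mathcal G_n(\mathbf x,\mathbf y)\le\tfrac12\ln K(\mathbf x,\mathbf y)+k\ln3n.\tag{5.1}$$
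*There are also an absolute constant $C$ and a set $\mathcal N\subset\mathbb N$ of density one with the following property. If $n\in\mathcal N$ and the $2k$ points have mutual distances at least $\delta\ge2/\sqrt n$, then*
$$\big|\mathcal G_n(\mathbf x,\mathbf y)-\tfrac12\ln K(\mathbf x,\mathbf y)\big|\le C\delta^{-2}\ln^2n .\tag{5.2}$$

The function $K^{1/2}$ is the Boltzmann weight of a neutral Coulomb gas. Under Möbius maps it transforms like a correlation of $2k$ fields of dimension $1/4$. For two separated clouds of points with $\delta$ of order $k^{-1/2}$, the main term has order $k^2$ and the error has order $k\ln^2n$.

We begin the proof by expressing $\mathcal G_n$ as a difference of free energies. For a weight $u\in L^2(m)$, let
$$Z_l[u]=\det\Big[V\Big(\frac{u\,\bar z^{\,i}z^j}{(1+|z|^2)^{l-1}}\Big)\Big]_{0\le i,j<l},\qquad Z_0=1 .$$
For $u\ne0$ the entries form a nondegenerate Gaussian vector, whose covariance depends continuously on $u$ and only through $|u|$. Hence $\mathbb E\ln|Z_l[u]|$ is finite, continuous on $L^2\setminus\{0\}$, and a function of $|u|$ alone.

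We call a finite sum $\phi=\sum c_i\ln d(\cdot,x_i)$ with $c_i\ge0$ a *potential*, and put
$$\Phi_l(\phi)=\mathbb E\ln|Z_l[e^\phi]| .$$
Rotations act unitarily on the Landau level, so $\Phi_l$ is rotation invariant.

Let $P(z)=\prod_i(z-x_i)$. In the columns of $Z_n[1]$, replace the monomials by
$$1,\ z,\ \dots,\ z^{k-1},\ P,\ zP,\ \dots,\ z^{n-k-1}P .$$
Do the same in the rows, using $\mathbf y$. These changes are unitriangular, and $G$ does not depend on the bases. Only the first $k$ basis functions survive at the chosen points. Thus $\det[G(x_i,y_j)]$ is a product of two weighted Vandermonde determinants and a $k\times k$ minor of the inverse matrix. Jacobi's formula gives the Heine-type identity
$$\big|\det[G(x_i,y_j)]\big|=\Delta(\mathbf x)\Delta(\mathbf y)\,\frac{|Z_{n-k}[u]|}{|Z_n[1]|},\qquad|u|=e^{\phi_{\mathbf x}+\phi_{\mathbf y}},$$
where $u$ has the phase of $\prod_i(z-x_i)(\bar z-\bar y_i)$. This phase drops out of the mean, so
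$$\mathcal G_n=\ln\Delta(\mathbf x)+\ln\Delta(\mathbf y)+\Phi_{n-k}(\phi_{\mathbf x}+\phi_{\mathbf y})-\Phi_n(0).\tag{5.3}$$

**Lemma 2.**

(i) *$\Phi_l$ is convex on potentials.*

(ii) $\Phi_l(\phi)\ge\Phi_l(0)+l\int\phi\,dm$.

(iii) *Suppose the $c_i$ are integers with $2l+\sum c_i=2n$. If $S$ is a set of at most $l$ points at which $\phi$ is finite, then*
$$\Phi_l(\phi)\ge\Phi_{l-|S|}(\phi+2\phi_S)+\sum_{s\in S}\phi(s)+2\ln\Delta(S)-|S|\ln3n.\tag{5.4}$$

*Proof.* (i) The function $t\mapsto Z_l[e^{(1-t)\phi_0+t\phi_1}]$ has an analytic version in an open vertical strip containing $0\le\mathrm{Re}\,t\le1$. The mean of the logarithm of its modulus is subharmonic. This mean depends only on $\mathrm{Re}\,t$, and is therefore convex.

(ii) Average $\phi$ over $N$ independent uniform rotations. By (i), this does not increase $\Phi_l$. The averages are nonpositive and converge almost everywhere to $\int\phi\,dm$. Their exponentials thus converge in $L^2$, and continuity gives (ii).

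(iii) It suffices to treat $S=\{s\}$, since this step preserves $2l+\sum c_i$ and can be iterated. Let $\mathcal W$ be the span of the test functions in $Z_l[e^\phi]$. For $h\in\mathcal W$, the function $|h|^2$ is a polynomial of degree at most $2n-2$ on the sphere in $\mathbb R^3$. The reproducing kernel of these polynomials is bounded by $(2n-1)^2$. Hence
$$|h(s)|\le2n\|h\|_2 .$$
Restricted to $\mathcal W$, the noise $V$ consequently has the law of $V_0+\xi\delta_s/2n$, where $\xi$ is a standard complex Gaussian independent of $V_0$.

Use the basis $1,(z-s),z(z-s),\dots$ in both rows and columns. Then $\xi$ enters only the first diagonal entry, and
$$Z_l[e^\phi]=A+\frac{B\xi}{2n},\qquad|B|=e^{\phi(s)}\big|Z_{l-1}[e^\phi d(\cdot,s)^2]\big|,$$
with $A$ and $B$ independent of $\xi$. Jensen's formula gives
$$\mathbb E_\xi\ln|A+B\xi/2n|\ge\ln|B|-\ln 2n+\mathbb E\ln|\xi| .$$
Since $\mathbb E\ln|\xi|>-0.3$, the right side is at least $\ln|B|-\ln3n$. ∎

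*Proof of Theorem 3.* The potential $\phi_{\mathbf x}+\phi_{\mathbf y}$ is the average of $2\phi_S$ over the $k$-element subsets $S$ of $\mathbf x\cup\mathbf y$. We use convexity, and then (5.4) with $l=n$ and $\phi=0$. This gives
$$\Phi_{n-k}(\phi_{\mathbf x}+\phi_{\mathbf y})-\Phi_n(0)\le-\frac{k-1}{2k-1}\ln\Delta(\mathbf x\cup\mathbf y)+k\ln3n .$$
Since $\Delta\le1$, we may replace the fraction by $\frac12$. Now (5.1) follows from (5.3) and the identity
$$\ln\Delta(\mathbf x)+\ln\Delta(\mathbf y)-\tfrac12\ln\Delta(\mathbf x\cup\mathbf y)=\tfrac12\ln K .\tag{5.5}$$

For the lower bound, we add charges until the total charge is nearly uniform. Write $\langle\mu,\mu'\rangle=\iint\ln d\;d\mu\,d\mu'$. Let $\mu$ give mass $\frac12$ to each of the $2k$ points. Let $\mu'$ spread each of these masses uniformly over the cap of radius $r=\delta/2$ around it. The caps are disjoint, so $k\le2\delta^{-2}$.

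Put $M=\lceil2\delta^{-2}\rceil+1$, which is at most $n$. Then $\omega=Mm-\mu'$ is a positive measure of mass $M-k\ge1$. Let $S$ consist of $M-k$ independent points with law $\omega/(M-k)$.

Apply (5.4) with $l=n-k$ and $\phi=\phi_{\mathbf x}+\phi_{\mathbf y}$. Bound its first term by Lemma 2(ii), using $\int(\phi+2\phi_S)\,dm=-M$. Then average over $S$. Since $\langle\omega,\omega\rangle\le0$, the result is
$$\Phi_{n-k}(\phi)\ge\Phi_{n-M}(0)-M(n-M)+2\langle\mu,\omega\rangle+\langle\omega,\omega\rangle-M\ln3n.\tag{5.6}$$
Expanding $\omega$ gives
$$2\langle\mu,\omega\rangle+\langle\omega,\omega\rangle=-\tfrac12M^2-2\langle\mu,\mu'\rangle+\langle\mu',\mu'\rangle .$$

For $z$ outside the cap around $x$, the mean of $\ln d(z,\cdot)$ over that cap is $\ln d(z,x)+c_r$, with $c_r$ depending only on $r$. To see this, put $x=0$ and use the mean value property. The constants $c_r$ cancel in $-2\langle\mu,\mu'\rangle+\langle\mu',\mu'\rangle$. The pairs of distinct centers therefore contribute exactly $-\frac12\ln\Delta(\mathbf x\cup\mathbf y)$.

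The mean of $\ln d(z,\cdot)$ over a cap is smallest when $z$ is the center, where it equals $\ln r-\frac12<0$. The diagonal contributions are therefore nonnegative. Set $\Psi_n=\Phi_n(0)+n^2/2$. Combining (5.3), (5.5) and (5.6), we obtain
$$\mathcal G_n\ge\tfrac12\ln K-(\Psi_n-\Psi_{n-M})-M\ln3n .\tag{5.7}$$

It remains to control the increments of $\Psi$. Lemma 2(iii) with one point, followed by (ii), shows that
$$a_n:=\Psi_n-\Psi_{n-1}+\ln3n\ge0 .$$
Since $\sum_j|e_j|^2=n$, we have $\mathbb E\,\mathrm{Tr}\,T^*T=n^2$, and hence $\mathbb E\ln|\det T|\le\frac n2\ln n$. By Stirling's formula,
$$\ln\frac{|\det T|}{|Z_n[1]|}=\sum_j\ln\Big[n\binom{n-1}j\Big]=\frac{n^2}2+O(n\ln n).$$
Thus $\Psi_n\le Cn\ln n$, and $\sum_{j\le N}a_j\le CN\ln N$.

Let $\mathcal N$ be the set of $n$ such that $\Psi_n-\Psi_{n-j}\le j\ln^2n$ for all $1\le j\le n$. If $n\in(N/2,N]$ is not in $\mathcal N$, some interval average of $(a_j)$ ending at $n$ exceeds $\ln^2(N/2)$. By the Hardy–Littlewood maximal inequality, there are at most $CN/\ln N$ such $n$. Hence $\mathcal N$ has density one. For $n\in\mathcal N$, the bounds (5.1) and (5.7) give (5.2). ∎

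**Corollary.** *Let $U_1,U_2$ be disjoint closed Jordan domains with smooth boundaries, and suppose that the region between them is conformally equivalent to $\{1<|z|<e^\Lambda\}$. Let $n\to\infty$ in $\mathcal N$, with $k/\ln^2n\to\infty$ and $k/n\to0$. Then, for white noise,*
$$\frac1{k^2}\sup_{\mathbf x\subset U_1,\ \mathbf y\subset U_2}\mathcal G_n(\mathbf x,\mathbf y)\longrightarrow-\frac\Lambda4 .\tag{5.8}$$

*Proof.* We use the classical description of the modulus of a condenser [20]. The maximum of $\langle\mu_1-\mu_2,\mu_1-\mu_2\rangle$ over probability measures $\mu_i$ on $U_i$ equals $-\Lambda$.

For the upper bound, replace $\ln d$ by $\max(\ln d,-t)$ with $t$ large. Pass to weak limits of the empirical measures of $\mathbf x$ and $\mathbf y$, and then let $t\to\infty$. This gives $\limsup k^{-2}\ln K\le-\Lambda/2$, and (5.1) applies.

For the lower bound, approximate the maximizing pair in energy by measures with continuous densities supported inside $U_1$ and $U_2$. These measures are limits of empirical measures of $k$-point sets with separation $\delta\ge ck^{-1/2}$. The separation makes the discrete energies converge as well. The error in (5.2) is then $O(k\ln^2n)=o(k^2)$. ∎

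We can compare this with the previous section. A cylinder has modulus $\Lambda=2\pi\ell/L$, so the exponent $k^2\Lambda/4$ equals $\pi k^2\ell/2L$. This is $\ell$ times the sum of the first $k$ inverse localization lengths in (4.2).

## 6. Discussion

We have obtained the band-center conductivity for every random-phase disorder. For white noise we have also obtained all zero-energy localization lengths on a cylinder, and a conformally invariant law for many-particle propagation on the sphere. Each calculation rests on the analyticity of lowest Landau level states and on the invariance of the disorder under local changes of phase.

The conductivity proposed in [1,2] does not require a finite density of states. Within the random-phase class, only an atom at zero can change it. The Poisson model shows both possibilities. For $f<1$ an atom reduces $\sigma(0+)$ by the factor $f$. For $1<f<3/2$ the density of states is unbounded and the conductivity keeps its universal value.

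Two questions remain open. First, the conformal relation between a cylinder and the plane [21], applied to (4.2), suggests that the typical Green's function decays as $|x-y|^{-1/2}$. Formula (5.2) has this form at $k=1$, but its error term is too large to prove it. Second, our results on the white-noise density of states exclude an atom at zero, but do not decide between the finite value proposed in [2] and the divergence predicted in [6,7].

## References

[1] S. Hikami, M. Shirai and F. Wegner, Nucl. Phys. **B408** (1993) 415.

[2] S. Hikami and A. Zee, "Complex random matrix models with possible applications to spin-impurity scattering in quantum Hall fluids," cond-mat/9504014.

[3] S. Hikami and K. Minakuchi, "Diagrammatic analysis of the two-state quantum Hall system with chiral invariance," cond-mat/9611102.

[4] A. W. W. Ludwig, M. P. A. Fisher, R. Shankar and G. Grinstein, Phys. Rev. **B50** (1994) 7526.

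[5] P. M. Ostrovsky, I. V. Gornyi and A. D. Mirlin, Phys. Rev. **B74** (2006) 235443; arXiv:0712.0597.

[6] R. Gade, Nucl. Phys. **B398** (1993) 499.

[7] O. Motrunich, K. Damle and D. A. Huse, Phys. Rev. **B65** (2002) 064206.

[8] C. B. Hanna, D. P. Arovas, K. Mullen and S. M. Girvin, Phys. Rev. **B52** (1995) 5221.

[9] F. Germinet, A. Klein and J. H. Schenker, Ann. of Math. **166** (2007) 215; arXiv:0812.0392.

[10] P. W. Brouwer, C. Mudry, B. D. Simons and A. Altland, Phys. Rev. Lett. **81** (1998) 862.

[11] P. Markoš and L. Schweitzer, "Critical conductance of two-dimensional chiral systems with random magnetic flux," arXiv:0705.0622.

[12] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77** (1996) 570.

[13] U. Schulz, J. Villain, E. Brézin and H. Orland, J. Stat. Phys. **51** (1988) 1.

[14] J. Bellissard, A. van Elst and H. Schulz-Baldes, J. Math. Phys. **35** (1994) 5373.

[15] E. Nelson, J. Funct. Anal. **15** (1974) 103.

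[16] E. Brézin, D. J. Gross and C. Itzykson, Nucl. Phys. **B235** (1984) 24.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017), Chapter 4.

[18] A. MacKinnon and B. Kramer, Z. Phys. **B53** (1983) 1.

[19] Y. Amit, Ann. Statist. **24** (1996) 122.

[20] T. Bagby, J. Math. Mech. **17** (1967) 315.

[21] J. L. Cardy, J. Phys. **A17** (1984) L385.
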